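# Existence of Exact High-Level Models for Normal Supervisors under Partial Observation Is 3ExpTime-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical supervisory control replaces a plant by a model over its high-level events. Under partial observation, the standard sufficient condition for this step to preserve supremal normal sublanguages is modified observation consistency, which is undecidable and not compositional. We call a possibly nondeterministic high-level model *exact* if it preserves the high-level image of the supremal controllable and normal sublanguage for every regular specification and every finite-state environment that shares only high-level events with the plant. For nonblocking finite plants, we give necessary and sufficient conditions for an exact model to exist. No relation between the observable and the high-level events is assumed. We show that both the existence of an exact model and the exactness of a given model are 3ExpTime-complete problems. If an exact model exists, we can compute one, together with a single low-level supervisor that implements the high-level solutions for all specifications and environments. Exactness is compositional even if shared events are unobservable. For the classical deterministic abstraction, used without a low-level supervisor, the corresponding problem is PSpace-complete.

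## 1. Introduction

A supervisor for a large system is usually designed on a model that omits the internal events of the components. Zhong and Wonham (1990) formalized this practice for discrete-event systems and asked when the design on the high level is consistent with what can be achieved on the low level. Under complete observation, consistency follows from the observer property of Wong and Wonham (1996) together with the local control consistency (LCC) of Schmidt and Breindl (2011).

Partial observation is harder, because low-level observations may carry information about unobservable high-level events. Boutin et al. (2011) introduced observation consistency (OC) to address this. Komenda and Masopust (2020) strengthened it to modified observation consistency (MOC), which preserves supremal normal sublanguages under a nonconflict assumption. They also stated that MOC is PSpace-complete and compositional, and withdrew both statements in their errata; see also Komenda and Masopust (2023). Miao et al. (2026) then proved that OC and MOC are undecidable, and that they become decidable if every cycle of the plant contains an observable high-level event.

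Another line of work compares automata in all environments. Without control, this gives fair testing and the conflict preorder (Rensink and Vogler, 2007; Malik et al., 2006), for which Ware and Malik (2014) designed an algorithm. For synthesis, Flordal et al. (2007), Malik and Flordal (2008), and Mohajerani et al. (2014) developed equivalences of this kind, together with reduction rules that preserve them. Su et al. (2010) gave sufficient conditions for synthesis on nondeterministic abstractions under partial observation. We take from these works the quantification over environments and the use of nondeterministic models.

In this paper, we ask whether a plant has *any* high-level model that is exact in all environments. We consider nonblocking finite plants and normal supervisors, with no restriction on the alphabets or on the cycles of the plant. Requiring exactness in all environments is stronger than requiring it for the isolated plant. It is what is needed to abstract a component without knowing the rest of a modular system.

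We first characterize the plants that have an exact model (Theorem 7). There are three conditions, which take the places of MOC, LCC, and the observer property. The characterization yields a separation principle: if an exact model exists, then one fixed low-level supervisor serves all specifications and environments.

We then show that the conditions are decidable and that the existence problem is 3ExpTime-complete (Theorem 14). The definition bounds neither the size of the model nor the size of the environments.

Finally, we prove that exactness is compositional (Theorem 15). For the classical abstraction, we obtain necessary and sufficient conditions whose verification is PSpace-complete (Theorem 16). The two properties originally sought for MOC thus hold once environments are part of the requirement. The hardness proofs are in the appendix.

## 2. Preliminaries and Definitions

Every event is observable or unobservable, and controllable or uncontrollable. All automata agree on these attributes. The projection $P$ erases the unobservable events. We write $U$ for the set of observable uncontrollable events of the alphabet under consideration. The left quotient of a language is $w^{-1}N=\{v\mid wv\in N\}$.

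An *automaton* $M$ is a finite nondeterministic automaton with $\varepsilon$-transitions, a nonempty set $I_M$ of initial states, and a set of marked states. It generates $L(M)$ and marks $L_m(M)$. For a set $X$ of states, $\delta_M(X,s)$ is the set of states reachable from $X$ by the string $s$, and
$$X[w]=\bigcup_{P(s)=w}\delta_M(X,s)$$
is the state estimate after the observation $w$. We abbreviate $\delta_M(I_M,s)$ to $\delta_M(s)$. The automaton is *nonblocking from $X$* if every state reachable from $X$ can reach a marked state. It is *nonblocking* if this holds for $X=I_M$.

The parallel composition $\|$ synchronizes common events, interleaves the other transitions, and marks pairs of marked states. If strings $u\in\Sigma_1^*$ and $v\in\Sigma_2^*$ have the same projection to $\Sigma_1\cap\Sigma_2$, then $u\|v\neq\emptyset$.

A normal supervisor (Lin and Wonham, 1988) disables only observable events, so we identify it with the observations it permits. Thus, a *supervisor* is a nonempty prefix-closed language $Y$ of observable events with $YU\subseteq Y$. It is *nonblocking from $X$* if, for all $w\in Y$ and $q\in X[w]$, there is $v$ such that $wv\in Y$ and $\{q\}[v]$ contains a marked state. The set $X$ is *winning* if such a supervisor exists. In particular, the empty set is winning.

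**Lemma 1.** Subsets of winning sets are winning. If $Y$ is nonblocking from $X$ and $w\in Y$, then $w^{-1}Y$ is nonblocking from $X[w]$. Every winning set has a largest nonblocking supervisor, and this supervisor is regular.

*Proof.* The first two claims follow from the definition. Let $Y^*$ consist of all $w$ such that $X[w']$ is winning for every prefix $w'$ of $w$. It is regular and contains every supervisor that is nonblocking from $X$. If $w\in Y^*$ and $Y_w$ is nonblocking from $X[w]$, then $wY_w\subseteq Y^*$. Hence $Y^*$ is itself a nonblocking supervisor. ∎

For a regular supervisor $Y$, the closed loop $Y/M$ is the composition of $M$ with a deterministic automaton that generates and marks $Y$. Let $\operatorname{supCN}(M)=L_m(Y^*/M)$, where $Y^*$ is the largest supervisor nonblocking from $I_M$. If $I_M$ is not winning, let $\operatorname{supCN}(M)=\emptyset$. For deterministic $M$, this is the usual supremal sublanguage of $L_m(M)$ that is controllable and normal with respect to $L(M)$.

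Nondeterminism only abbreviates unobservable events. The $\sigma$-transitions of a state can be replaced by one $\sigma$-transition to a new unmarked state, from which fresh unobservable events lead to the original targets. Fresh unobservable events can also replace the $\varepsilon$-transitions and the choice of the initial state. In any composition, this preserves the nonblocking supervisors and, up to the fresh events, the marked language. Our results therefore hold equally for deterministic plants and environments.

## 3. Exact High-Level Models

Let $G$ be a nonblocking plant over $\Sigma$, with observable events $\Sigma_o$ and high-level events $\Sigma_{hi}$. Events outside $\Sigma_o\cup\Sigma_{hi}$ are neither observed nor shared, and we relabel them by $\varepsilon$. Hence $\Sigma=\Sigma_o\cup\Sigma_{hi}$ from now on. We write $L=L(G)$.

The events of $\Sigma\setminus\Sigma_{hi}$ are *local*, and the projection $Q$ erases them. For an automaton $M$, we obtain $Q(M)$ by relabeling the local events by $\varepsilon$.

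A *context* is an automaton $T$ whose alphabet contains $\Sigma_{hi}$ and no local event. Its other events are *private*, and the projection $R$ erases them. The projections $P$, $Q$, and $R$ apply to strings over any alphabet, and they commute.

A context represents both an environment and a regular specification. The specification is included by composing the environment with a complete deterministic automaton that marks it.

**Definition 2.** A *high-level model* of $G$ is a nonblocking automaton $H$ over $\Sigma_{hi}$ with $L_m(H)=Q(L_m(G))$, and hence $L(H)=Q(L)$. It is *exact* if, for every context $T$,
$$Q(\operatorname{supCN}(G\|T))=\operatorname{supCN}(H\|T).\tag{1}$$
It is *lossless* if $\subseteq$ holds for every $T$, and *sound* if $\supseteq$ holds for every $T$.

The requirement on $L_m(H)$ excludes no nonblocking automaton satisfying (1), because it is (1) for the context that permits and marks everything.

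**Problem 3.** Given $G$ and $\Sigma_{hi}$, decide whether $G$ has an exact high-level model. If it does, construct one, together with a low-level implementation of its supervisors. ⋄

The first two conditions of our solution concern only the language $L$.

**Definition 4.** The language $L$ is *separable* if $L=P(L)\|Q(L)$. It is *$P$-control consistent* if, for all $y\in P(L)$ and $c\in U\cap\Sigma_{hi}$ with $Q(y)c\in QP(L)$, there is $v\in(U\setminus\Sigma_{hi})^*$ such that $yvc\in P(L)$.

Separability is the notion of Willner and Heymann (1991), applied to the alphabets $\Sigma_o$ and $\Sigma_{hi}$. It holds whenever one of these alphabets contains the other. For $s\in L$ and $x\in Q(L)$ with $PQ(s)=P(x)$, MOC requires *some* string of $P(s)\|x$ to be in $L$, while separability requires *all* of them to be. The second condition is a form of LCC on observations.

The third condition concerns blocking. Below, $M$ is either $G$ or a high-level model. The *future* of a state $q$ of an automaton is
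$$F(q)=\{Q(s)\mid s\text{ leads from }q\text{ to a marked state}\}.$$

**Definition 5.** A set $X$ of states of $M$ *evades* a regular language $N\subseteq\Sigma_{hi}^*$ if there is a context $T$ such that $X\times I_T$ is winning in $M\|T$ and $R(L_m(T))\cap N=\emptyset$.

An automaton $M'$ over $\Sigma$ or $\Sigma_{hi}$ *dominates* $M$ if, whenever $s\in L(M)$, $q\in\delta_{M'}(s')$, and $Q(s)=Q(s')$, the set $\delta_M(s)$ does not evade $F(q)$.

Thus, $X$ evades $F(q)$ if some task can be solved from $X$ but can never be completed from $q$.

**Lemma 6.** Let $X$ be a set of states of $M$.

(a) If $X$ evades $N$, then it evades every regular sublanguage of $N$, and $F(q)\not\subseteq N$ for every $q\in X$.

(b) Assume that $X$ does not evade $N$. Let $p$ be a state of a context $T$, and let $Y$ be a regular supervisor nonblocking from $X\times\{p\}$. Then some string $u$ with $P(u)\in Y$ and $RQ(u)\in N$ leads from $X\times\{p\}$ to a marked state.

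(c) If $M$ is a high-level model and $X$ evades $N$, then there is a context $T$ over $\Sigma_{hi}$ such that $M\|T$ is nonblocking from $X\times I_T$ and $L_m(T)\cap N=\emptyset$.

*Proof.* (a) The same context works for sublanguages. For $q\in X$, some string leads from $\{q\}\times I_T$ to a marked state. Its projection to $\Sigma_{hi}$ is in $F(q)\setminus N$.

(b) Let $D$ be the regular set of strings $u$ with $P(u)\in Y$ that lead from $X\times\{p\}$ to a marked state. Start $T$ in $p$, and compose it with a complete deterministic automaton marking $Q(D)$. The resulting context marks $Q(D)$, and $Y$ remains nonblocking. Since $X$ does not evade $N$, the language $RQ(D)$ meets $N$.

(c) Take a context witnessing the evasion and its largest nonblocking supervisor $Y$. Since $M$ has no local events, $Y$ uses only events of the context. Compose the context with the automaton for $Y$, and relabel the private events by $\varepsilon$. ∎

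A *low-level supervisor* is a regular supervisor $S\subseteq\Sigma_o^*$. It is *complete* if $Q(L_m(S/G))=Q(L_m(G))$.

**Theorem 7.** A nonblocking plant $G$ has an exact high-level model if and only if

1. $L$ is separable,
2. $L$ is $P$-control consistent, and
3. there is a complete low-level supervisor $S$ such that $S/G$ dominates $G$.

In this case, $H=Q(S/G)$ is exact. Moreover, if $T$ is a context and $Z$ is the largest nonblocking supervisor of $H\|T$, then $S\|Z$ is nonblocking for $G\|T$, and its marked closed-loop language has the image $Q(\operatorname{supCN}(G\|T))$ under $Q$.

We prove the theorem in Sections 4 and 5. The following example shows that both nondeterminism and the low-level supervisor are needed.

**Example 8.** Let all events be observable and controllable, let $b$ be local, and let $\Sigma_{hi}=\{c,d,e\}$. The plant has initial state $0$, marked state $5$, and transitions
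$$0\xrightarrow{c}1,2,\qquad 0\xrightarrow{b}3,\qquad 3\xrightarrow{c}1,4,\qquad 1\xrightarrow{d}5,\qquad 2\xrightarrow{d,e}5,\qquad 4\xrightarrow{e}5.$$
The deterministic abstraction is not sound: it achieves the specification $\{ce\}$, which $G$ cannot achieve because of state $1$. The model $Q(G)$ is not lossless: it fails on $\{cd\}$ because of state $4$, whereas $G$ succeeds by disabling $b$.

Conditions 1 and 2 hold trivially. The supervisor $S$ that disables only $b$ is complete. The closed loop $S/G$ dominates $G$ by Lemma 6(a), since state $1$ belongs to both $\delta_G(c)$ and $\delta_G(bc)$. Hence $Q(S/G)$ is exact.

If $b$ is made uncontrollable, no exact model exists. A low-level supervisor then either blocks in state $3$ or admits state $4$, and $\delta_G(c)=\{1,2\}$ evades $F(4)=\{e\}$. ⋄

## 4. Preservation of Supremality

This section characterizes lossless models. The main tool is a context that isolates one interleaving of local and high-level events, although it takes part in no local event.

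**Lemma 9.** Let $H$ be lossless, let $s'\in\Sigma^*$ satisfy $P(s')\in P(L)$, and let $T'$ be a context. If $\delta_G(s')\times I_{T'}$ is winning in $G\|T'$, then $\delta_H(Q(s'))\times I_{T'}$ is winning in $H\|T'$.

*Proof.* Choose $s\in L$ with $P(s)=P(s')=y$. Let $\tau$, $\mathsf{go}$, and $\mathsf{exit}$ be fresh observable controllable events. For a string $u$, obtain $\hat u$ by replacing every local event $b$ by $\tau b\tau$. Put $t=Q(\hat s)$ and $t'=Q(\hat s')$. Then $P(t)=P(t')=Q(\hat y)$.

The string $\hat s'$ is the only string with observation $\hat y$ and $Q$-image $t'$. To see this, cut such a string at the occurrences of $\tau$. Each piece either has no local event and is determined by $t'$, or has only local events and is determined by $\hat y$.

We construct a context $T$ from $T'$, two disjoint paths labeled by $t$ and $t'$, and two states *idle* and *free*.

- The initial states are the first states of the two paths.
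- The event $\mathsf{go}$ leads from the end of $t$ to *idle*, and from the end of $t'$ to every state of $I_{T'}$.
- The event $\mathsf{exit}$ leads from *idle* and from all states of the paths to *free*.
- The state *free* is marked and loops on $\Sigma_{hi}$.

Let $Y'$ be nonblocking from $\delta_G(s')\times I_{T'}$ in $G\|T'$, and let $\Omega$ be the observable alphabet of $G\|T$. Define
$$Y_0=\overline{\{\hat y\}}\,U^*\ \cup\ \hat y\,\mathsf{go}\,Y',\qquad Y=Y_0\cup Y_0\,\mathsf{exit}\,\Omega^*,$$
where the bar denotes prefix closure. Then $Y$ is a supervisor of $G\|T$.

We show that $Y$ is nonblocking. If the context is outside $T'$, then it is in *free* or can move there by $\mathsf{exit}$. After that, everything is enabled, and $G$ is nonblocking. A state of $T'$ is reached only under an observation $\hat y\,\mathsf{go}\,w$ with $w\in Y'$. By the uniqueness of $\hat s'$, the composed state is then in $(\delta_G(s')\times I_{T'})[w]$, and $Y'$ provides a completion.

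Consequently, $\hat s\,\mathsf{go}\,\mathsf{exit}$ is a prefix of a string of $\operatorname{supCN}(G\|T)$. Since $H$ is lossless, the largest nonblocking supervisor of $H\|T$ permits $P(t)\,\mathsf{go}=P(t')\,\mathsf{go}$. The estimate after this observation is therefore winning, and it contains $\delta_H(Q(s'))\times I_{T'}$. No transition leaves $T'$, so this set is winning in $H\|T'$. ∎

**Theorem 10.** A high-level model $H$ is lossless if and only if $L$ is separable and $P$-control consistent, and $H$ dominates $G$.

*Proof.* (⇒) The inclusion $L\subseteq P(L)\|Q(L)$ always holds. Suppose that $s'\in(P(L)\|Q(L))\setminus L$. Then $\delta_G(s')$ is empty and $\delta_H(Q(s'))$ is not. This contradicts Lemma 9 for a context without marked states. Hence $L$ is separable.

Suppose that $y$ and $c$ violate $P$-control consistency. Choose $xc\in Q(L)$ with $P(x)=Q(y)$, and choose $s'\in y\|x$. Let the initial state of $T'$ have just two transitions. The event $c$ leads to an unmarked deadlock. A private observable controllable event $e$ leads to a marked state that loops on $\Sigma_{hi}$.

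Consider the supervisor that enables only $e$ and the uncontrollable events until $e$ occurs, and everything afterwards. From $\delta_G(s')\times I_{T'}$, it could reach the deadlock only by a string $vc$ with $v$ local and uncontrollable. This would give $yvc\in P(L)$. The supervisor is therefore nonblocking. However, $\delta_H(x)\times I_{T'}$ is not winning, because $c$ is possible and uncontrollable. This contradicts Lemma 9.

Finally, Lemma 9 shows that, for $s\in L$,
$$\delta_G(s)\text{ evades }N\quad\Longrightarrow\quad\delta_H(Q(s))\text{ evades }N.\tag{2}$$
By Lemma 6(a), $\delta_H(Q(s))$ does not evade the future of any of its own states. Hence $H$ dominates $G$.

(⇐) Let $T$ be a context. We may assume that $G\|T$ has a largest nonblocking supervisor $Y$, since otherwise the inclusion is trivial. Put
$$Y'=\{w\in Y\mid R(w)\in P(L)\},\qquad Z=Q(Y')U^*,$$
where $U$ refers to the alphabet of $T$. Then $Z$ is a supervisor of $H\|T$.

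We claim that $t\in L(H\|T)$ and $P(t)\in Z$ imply $P(t)\in Q(Y')$. This is clear for $t=\varepsilon$. Let $t=t_0\sigma$, where by induction $P(t_0)=Q(w)$ for some $w\in Y'$. Only the case $\sigma\in U$ needs an argument. If $\sigma$ is private, then $w\sigma\in Y'$. If $\sigma\in\Sigma_{hi}$, then $QR(w)\sigma=PR(t)\in QP(L)$. By $P$-control consistency, $wv\sigma\in Y'$ for some string $v$ of local uncontrollable events. This proves the claim.

To show that $Z$ is nonblocking, let $(h,p)$ be reached by a string $t$ with $P(t)\in Z$. Choose $w\in Y'$ with $Q(w)=P(t)$, choose $u\in w\|t$, and put $s=R(u)$. Then $P(s)=R(w)\in P(L)$ and $Q(s)=R(t)\in Q(L)$. Separability gives $s\in L$.

All states of $\delta_G(s)\times\{p\}$ are reached by $u$, so $w^{-1}Y$ is nonblocking from this set. By domination, $\delta_G(s)$ does not evade $F(h)$. Lemma 6(b) gives a string $u'$ that leads from $\delta_G(s)\times\{p\}$ to a marked state and satisfies $wP(u')\in Y$ and $RQ(u')\in F(h)$. Thus $Q(u')$ leads from $(h,p)$ to a marked state. Since $sR(u')\in L$, we have $wP(u')\in Y'$, and hence $P(tQ(u'))\in Z$.

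So $Z$ is nonblocking. For every $u\in\operatorname{supCN}(G\|T)$, we have $Q(u)\in L_m(H\|T)$ and $PQ(u)\in Q(Y')\subseteq Z$. Therefore $Q(u)\in\operatorname{supCN}(H\|T)$. ∎

## 5. Low-Level Implementation

We first construct the largest low-level supervisor whose closed loop dominates $M$, where $M$ is $G$ or a high-level model.

Let $\det(M)$ be the subset automaton with the states $\delta_M(s)$ for $s\in L(M)$, all of them marked. For $y\in\Sigma_o^*$, let $\beta(y)$ be the estimate of $G\|Q(\det(M))$ after $y$, that is,
$$\beta(y)=\{(g,\delta_M(s'))\mid g\in\delta_G(s),\ P(s)=y,\ s'\in L(M),\ Q(s')=Q(s)\}.$$
Then $\beta(yy')=\beta(y)[y']$. Let $W_0$ be the finite set of all the sets $\beta(y)$. Given $W_k$, define the regular languages
$$F_k(g,\beta)=\left\{Q(s)\ \middle|\ \begin{array}{l}s\text{ leads from }g\text{ to a marked state of }G,\\ \beta[y']\in W_k\text{ for every prefix }y'\text{ of }P(s)\end{array}\right\}.$$
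Let $W_{k+1}$ consist of those $\beta\in W_k$ for which

- $\beta[\sigma]\in W_k$ for all $\sigma\in U$, and
- there is no $(g,X)\in\beta$ such that $X$ evades $F_k(g,\beta)$.

The sequence stabilizes at a set $W$. Define
$$S_M=\{y\in\Sigma_o^*\mid \beta(y')\in W\text{ for every prefix }y'\text{ of }y\}.$$

**Lemma 11.** If $S_M\ne\emptyset$, then it is a low-level supervisor and $S_M/G$ dominates $M$. Every low-level supervisor $S$ such that $S/G$ dominates $M$ is contained in $S_M$.

*Proof.* Let $W_k=W$. The state of $S_M/G$ with plant state $g$, reached under the observation $y$, has the future $F_k(g,\beta(y))$. The first claim thus follows from $W_{k+1}=W_k$.

For the second claim, we show by induction on $k$ that $\beta(y)\in W_k$ for all $y\in S$. Assume this for $k$, and let $y\in S$. The first requirement for $W_{k+1}$ holds because $SU\subseteq S$. If $(g,X)\in\beta(y)$, then the future of the corresponding state of $S/G$ is contained in $F_k(g,\beta(y))$. By domination and Lemma 6(a), $X$ does not evade $F_k(g,\beta(y))$. ∎

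The definition of soundness allows the low-level implementation to depend on the context. The next theorem shows that it need not.

**Theorem 12.** A high-level model $H$ is sound if and only if there is a complete low-level supervisor $S$ such that $S/G$ dominates $H$. For such an $S$, every context $T$, and every regular nonblocking supervisor $Z$ of $H\|T$, the supervisor $S\|Z$ is nonblocking for $G\|T$, and
$$Q\big(L_m((S\|Z)/(G\|T))\big)=L_m(Z/(H\|T)).\tag{3}$$

*Proof.* (⇐) The language $S\|Z$ is a supervisor. Let $(g,p)$ be reached in $G\|T$ by a string $u$ with $P(u)\in S\|Z$, and let $q$ be the corresponding state of $S/G$. Put $z=PQ(u)$ and $X=\delta_H(RQ(u))$.

The supervisor $z^{-1}Z$ is nonblocking from $X\times\{p\}$, and $X$ does not evade $F(q)$. By Lemma 6(b), some string $t'$ leads from $p$ to a marked state and satisfies $zP(t')\in Z$ and $R(t')\in F(q)$. Choose $s'$ that leads from $q$ to a marked state of $S/G$ and has $Q(s')=R(t')$. Any string of $s'\|t'$ is a completion from $(g,p)$ permitted by $S\|Z$. Hence $S\|Z$ is nonblocking.

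The inclusion $\subseteq$ in (3) is immediate. If $t$ belongs to the right-hand side, completeness gives $s\in L_m(S/G)$ with $Q(s)=R(t)$. Any string of $s\|t$ then witnesses the other inclusion. Taking the largest $Z$ proves soundness.

(⇒) Run the construction above with $M=H$. It encounters finitely many pairs $(X,N)$ in which $N=F_k(g,\beta)$, $(g,X)\in\beta$, and $X$ evades $N$. For each of them, choose a context $T_{X,N}$ as in Lemma 6(c). Let $T$ be the disjoint union of $\det(H)$ and these contexts, with $\varepsilon$-transitions from $X$ to the initial states of $T_{X,N}$. The initial state of $T$ is that of $\det(H)$.

Every reachable state $(h,X)$ of $H\|T$ has $h\in X$. Hence $H\|T$ is nonblocking, and $\operatorname{supCN}(H\|T)=L_m(H)\ne\emptyset$. By soundness, $G\|T$ has a largest nonblocking supervisor $S$. Since $T$ has no private events, $S$ is a low-level supervisor. Soundness also shows that $S$ is complete.

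We prove by induction on $k$ that $\beta(y)\in W_k$ for all $y\in S$. Assume this for $k$. As before, the first requirement for $W_{k+1}$ follows from $SU\subseteq S$. Suppose that $y\in S$, $(g,X)\in\beta(y)$, and $X$ evades $N=F_k(g,\beta(y))$. The estimate of $G\|T$ after $y$ contains $(g,X)$, and hence also $(g,p)$ for an initial state $p$ of $T_{X,N}$. Some string $s$ with $yP(s)\in S$ leads from $(g,p)$ to a marked state. Then $Q(s)\in L_m(T_{X,N})$, while the induction hypothesis gives $Q(s)\in N$. This contradicts the choice of $T_{X,N}$.

Thus $S\subseteq S_H$, so $S_H$ is nonempty and complete. By Lemma 11, $S_H/G$ dominates $H$. ∎

*Proof of Theorem 7.* Let $H$ be exact. Theorem 10 gives conditions 1 and 2. Theorem 12 gives a complete $S$ such that $S/G$ dominates $H$. By (2), $S/G$ also dominates $G$.

Conversely, assume the three conditions and put $H=Q(S/G)$. Since $G$ is nonblocking, every set $\delta_G(s)$ evades $\emptyset$. Domination therefore implies that every reachable state of $S/G$ has a nonempty future. Together with completeness, this shows that $H$ is a high-level model.

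The model $H$ dominates $G$, and hence is lossless by Theorem 10. By Lemma 6(a), $S/G$ dominates $H$. Soundness and the last assertion now follow from Theorem 12. ∎

## 6. Verification of the Conditions

Evasion is still defined by quantification over all contexts. We decide it by a fixed point on pairs, in the manner of the test for the conflict preorder of Ware and Malik (2014). The new difficulty is that the supervisor and the context see different events. We let the supervisor report a finite summary of its observations, while the context allows at most one high-level event between two reports.

**Lemma 13.** Whether $X$ evades $N$ can be decided in time exponential in the size of $M$ and polynomial in the size of a deterministic automaton for $N$.

*Proof.* Let $X(x,r)$ be the set of states reachable from $X$ by strings $s$ with $Q(s)=x$ and $P(s)=r$. We consider pairs $\pi=(X',N')$, where $X'$ is a set of states and $N'$ is a left quotient of $N$. Put
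$$\pi\cdot(x,r)=\big(X'(x,r),\,x^{-1}N'\big).$$
If $\sigma$ is an event of $M$ or $\varepsilon$, its set of *outcomes* is
$$O(\sigma)=\{\varepsilon,Q(\sigma)\}\times\{\varepsilon,P(\sigma)\}U^*.$$

Given a set $\mathcal Z$ of pairs, we call $\sigma$ *safe at $\pi$* if $\pi\cdot(x,r)\in\mathcal Z$ for all $(x,r)\in O(\sigma)$. A string $\sigma_1\cdots\sigma_k$ is *safe from $\pi_0$* if every $\sigma_i$ is safe at $\pi_{i-1}$, where $\pi_i=\pi_{i-1}\cdot(Q(\sigma_i),P(\sigma_i))$. The set $\mathcal Z$ is a *trap* if, for every $\pi=(X',N')\in\mathcal Z$,

- $\sigma=\varepsilon$ is safe at $\pi$, and
- every $q\in X'$ reaches a marked state by a string $s$ that is safe from $\pi$ and has $Q(s)\notin N'$.

We prove that $X$ evades $N$ if and only if $(X,N)$ belongs to a trap.

(⇒) We show that the pairs $(X',N')$ in which $X'$ evades $N'$ form a trap. Take such a pair, a witnessing context $T$, a state $p\in I_T$, and a supervisor $Y$ nonblocking from $E=X'\times\{p\}$. For $q\in X'$, fix a path from $(q,p)$ to a marked state whose label $u$ has $P(u)\in Y$. The string $s=R(u)$ satisfies $Q(s)\notin N'$. We show that it is safe.

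Let $u_0\sigma$ be a prefix of $u$, where $\sigma$ is an event of $M$. Let $p_0$ and $p_1$ be the states of $T$ on the path just before and after this event. Along $R(u_0)$, the pair $(X',N')$ becomes
$$(X_0,N_0)=\big(\delta_M(X',R(u_0)),\ (QR(u_0))^{-1}N'\big).$$
Let $(x,r)\in O(\sigma)$. Put $p'=p_0$ if $x=\varepsilon$, and $p'=p_1$ otherwise. Then $P(u_0)r\in Y$ and
$$X_0(x,r)\times\{p'\}\subseteq E[P(u_0)r],$$
so the set on the left is winning. Moreover, $T$ started in $p'$ marks no string whose $R$-image is in $x^{-1}N_0$. Hence $X_0(x,r)$ evades $x^{-1}N_0$, and $\sigma$ is safe. The same argument with $u_0=\sigma=\varepsilon$ and $p'=p$ gives the first requirement.

(⇐) The *type* $[r]$ of an observation $r$ is the function $(x,q)\mapsto\{q\}(x,r)$, where $x\in\Sigma_{hi}\cup\{\varepsilon\}$. There are finitely many types. For these $x$, the pair $\pi\cdot(x,r)$ depends on $r$ only through $[r]$, so we may write $\pi\cdot(x,[r])$.

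Let $\mathcal Z$ be a trap containing $(X,N)$. We define a context $T$ as follows.

- The states are the triples $(\pi,\sigma,x)$ such that $\pi\in\mathcal Z$, $\sigma$ is safe at $\pi$, and $x\in\{\varepsilon,Q(\sigma)\}$.
- The initial state is $((X,N),\varepsilon,\varepsilon)$. A state $((X',N'),\sigma,x)$ is marked if $x\notin N'$.
- If $\sigma\in\Sigma_{hi}$, then $\sigma$ leads from $(\pi,\sigma,\varepsilon)$ to $(\pi,\sigma,\sigma)$.
- For every type $\rho$ and every $\sigma'$, there is a private observable controllable *report* $\langle\rho,\sigma'\rangle$. It leads from $(\pi,\sigma,x)$ to $(\pi\cdot(x,\rho),\sigma',\varepsilon)$ whenever the latter is a state.

If $t$ leads to $((X',N'),\sigma,x)$, then $R(t)=x_0x$ and $N'=x_0^{-1}N$ for some $x_0$. Hence $R(L_m(T))\cap N=\emptyset$.

Let $Y$ consist of the strings
$$r_0\,\langle[r_0],\sigma_1\rangle\,r_1\cdots\langle[r_{j-1}],\sigma_j\rangle\,r_j$$
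with $j\ge0$, $\sigma_0=\varepsilon$, and $r_i\in\{\varepsilon,P(\sigma_i)\}U^*$. This is a supervisor. By induction on $j$, every state reached under such an observation has the form $(q,(\pi,\sigma_j,x))$, where $q$ belongs to the first component of $\pi'=\pi\cdot(x,r_j)$. Since $\sigma_j$ is safe at $\pi$, we have $\pi'\in\mathcal Z$.

Let $e_1\cdots e_k$ be the string that the trap provides for $q$ and $\pi'$. Then
$$\langle[r_j],e_1\rangle\,e_1\,\langle[P(e_1)],e_2\rangle\,e_2\cdots e_k\,\langle[P(e_k)],\varepsilon\rangle$$
is permitted by $Y$ and leads to a marked state. For $k=0$, we use the single report $\langle[r_j],\varepsilon\rangle$. Thus $Y$ is nonblocking, and $X$ evades $N$.

It remains to bound the time. There are exponentially many types, and $[rr']$ is determined by $[r]$ and $[r']$. The types occurring in each $O(\sigma)$ can thus be enumerated in exponential time. The largest trap is obtained from the set of all pairs by repeatedly deleting the pairs that violate a requirement. The second requirement is a reachability question on states of $M$ combined with pairs. This gives the stated bound. ∎

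**Theorem 14.** For nonblocking plants, each of the following problems is 3ExpTime-complete:

1. Does $G$ have an exact high-level model?
2. Is a given high-level model $H$ exact for $G$?

If an exact model exists, then one with at most doubly exponentially many states can be computed in triply exponential time, together with its low-level supervisor.

*Proof.* Separability is an inclusion between nondeterministic automata of polynomial size. A violation of $P$-control consistency can be found by guessing $y$ while storing the estimates for $y$ and for the high-level observation $Q(y)$. Both conditions are therefore in PSpace.

Let $n$ bound the sizes of $G$ and $M$. The set $W_0$ has at most $2^{n2^n}$ elements. Every $F_k(g,\beta)$ has a nondeterministic automaton with at most $n2^{n2^n}$ states, and hence a deterministic automaton of triply exponential size. By Lemma 13, $S_M$ is computable in triply exponential time. Its completeness can be checked within the same bound.

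By Lemma 11, condition 3 of Theorem 7 holds if and only if $S_G$ is nonempty and complete. If all three conditions hold, $Q(S_G/G)$ is the required model. Similarly, a given $H$ is sound if and only if $S_H$ is nonempty and complete. Its losslessness is decided by Theorem 10, applying Lemma 13 to the reachable states of $\det(G)\|H$.

Hardness is proved in Appendix A.1. ∎

Since exactness is decidable, an exact model with the fewest states can be found by enumeration whenever an exact model exists.

## 7. Modularity

Let $G_1,\dots,G_n$ be nonblocking plants. Assume that the high-level alphabet of each contains all events that it shares with the others. The shared events need not be observable. Let $Q$ erase the local events of all components.

**Theorem 15.** Let $H_i$ be exact for $G_i$, and let $S_i$ be as in Theorem 12, for $i=1,\dots,n$. For every context $T$ of $G_1\|\cdots\|G_n$,
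$$Q\big(\operatorname{supCN}(G_1\|\cdots\|G_n\|T)\big)=\operatorname{supCN}(H_1\|\cdots\|H_n\|T).$$
If $Z$ is the largest nonblocking supervisor of the system on the right, then $S_1\|\cdots\|S_n\|Z$ is nonblocking for the system on the left and achieves this language up to local events.

*Proof.* The other components, composed with $T$, form a context for $G_i$, whether or not they have already been abstracted. Applying (1) to one component at a time gives the equality. Applying Theorem 12 to one component at a time, in the reverse order, gives the second claim. ∎

We finally return to the classical scheme, which uses the deterministic high-level model $G_{hi}$ and applies its supervisor directly to the plant. We call $G$ *directly consistent* if, for every context $T$,
$$\operatorname{supCN}(G\|T)=\operatorname{supCN}(G_{hi}\|T)\,\|\,L_m(G),\tag{4}$$
and $Q^{-1}(Z)$ is nonblocking for $G\|T$ whenever $Z$ is the largest nonblocking supervisor of $G_{hi}\|T$.

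Recall that $Q$ is an *$L_m(G)$-observer* if $F(q)=Q(s)^{-1}Q(L_m(G))$ for all $s\in L$ and $q\in\delta_G(s)$.

**Theorem 16.** A nonblocking plant $G$ is directly consistent if and only if $L$ is separable and $P$-control consistent, and $Q$ is an $L_m(G)$-observer. Verifying direct consistency is PSpace-complete.

*Proof.* (⇒) By (4), $G_{hi}$ is lossless, and Theorem 10 gives the first two conditions. Let $q\in\delta_G(s)$ and $Q(s)x\in Q(L_m(G))$. Let $T$ be a path labeled by $Q(s)x$ whose last state is the only marked one. Then $G_{hi}\|T$ is nonblocking, so $Z$ permits everything. Hence $G\|T$ is nonblocking, which gives $x\in F(q)$.

(⇐) By Lemma 6(a), $G_{hi}$ always dominates $G$, and the observer property implies that $G$ dominates $G_{hi}$. Theorem 10 gives $\subseteq$ in (4). Theorem 12 with $S=\Sigma_o^*$ shows that $Q^{-1}(Z)$ is nonblocking, which gives $\supseteq$.

The first two conditions are in PSpace by the proof of Theorem 14. A violation of the observer property is found by guessing $s$ and $q$ while storing $\delta_{Q(G)}(Q(s))$, and then testing an inclusion of automata. Hardness is proved in Appendix A.2. ∎

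## 8. Conclusion

For nonblocking plants and normal supervisors, we have determined when the local events can be abstracted away without changing the optimal high-level behavior in any environment. The conditions are necessary, sufficient, and decidable, and the resulting models can be composed. The undecidability of MOC is no obstacle, because an environment can expose the order of local and unobservable high-level events, and so forces MOC to be strengthened to separability.

The results do not cover supervisors that disable unobservable events, or exactness for an isolated plant. They also do not guarantee that an exact model is smaller than the plant.

## Appendix A. Proofs

### A.1 3ExpTime-hardness in Theorem 14

Let $\Delta=\Gamma\times\{0,1\}$ for an alphabet $\Gamma$. Let $K$ be an automaton over $\Delta\times\{0,1\}^2$, which reads triples $(x,m,m')$ of strings of equal length. Define
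$$\mathit{Err}=\{x\in\Delta^*\mid\exists m\ \forall m'\colon (x,m,m')\in L_m(K)\},$$
where $m$ and $m'$ range over $\{0,1\}^{|x|}$.

A *strategy* is a nonempty set $V\subseteq\Delta^*\setminus\mathit{Err}$ with the following property. For every $x\in\overline V\setminus V$ and every $i\in\{0,1\}$, there is $\gamma\in\Gamma$ with $x(\gamma,i)\in\overline V$.

**Lemma 17.** Given $K$, deciding whether a strategy exists is 3ExpTime-hard.

*Proof.* Triply exponential time equals alternating doubly exponential space (Chandra et al., 1981). Consider an alternating machine that always halts and uses $2^{2^n}$ cells, where $n$ is polynomial in the input length. The first and last cells hold end markers and are never visited. We may assume that, in every step, the universal player chooses a bit $i$, the existential player then chooses a bit $j$, and these bits determine the next configuration.

We use the nested counters of Stockmeyer (1974), with distinct letters of $\Gamma$ for the different kinds of symbols.

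- A *field* is an $n$-bit number followed by a data bit.
- A *cell* consists of fields numbered $0,\dots,2^n-1$, followed by a tape symbol, which may carry the state of the machine. Its data bits, least significant first, form its *address*.
- A *configuration* consists of cells with the addresses $0,\dots,2^{2^n}-1$.

Consecutive configurations are separated by a letter $(\#_j,i)\in\Delta$ that records the two choices. The second components of all other letters are arbitrary.

A string fails to encode an accepting computation exactly if it has an error of one of the following kinds.

1. It violates the format, the numbering of fields, the end markers, or the initial tape content. Or some configuration does not start with the all-zero address and end at its first all-one address. Or the last configuration is not accepting, or an earlier one is halting.
2. Two fields with equal numbers, in consecutive cells of a configuration, violate the increment rule. This rule says that a data bit flips exactly if all earlier data bits of the first cell are $1$.
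3. Two inner cells with equal addresses, in consecutive configurations, violate the transition rule. This rule determines the second symbol from the first symbol, its two neighbors, and the separator.

We regard $m$ and $m'$ as markings of positions. The automaton $K$ accepts in three cases.

1. The string $m$ marks nothing, and $x$ has an error of the first kind.
2. The string $m$ marks exactly two data bits, in consecutive cells of a configuration, that violate the increment rule. In addition, it is not the case that $m'$ marks exactly two different number bits at the same offset, one in each of the two marked fields.
3. The string $m$ marks exactly two tape symbols, of inner cells in consecutive configurations, that violate the transition rule. In addition, if $m'$ marks exactly two data bits with different values, one in each marked cell, then the numbers of their fields differ.

Each of these tests stores a constant number of symbols and polynomially bounded counters. To see that two numbers differ, $K$ guesses an offset at which they do. Thus $K$ can be constructed in polynomial time.

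Suppose that $x$ has no error of the first kind. Then the additional test of case 2 succeeds for all $m'$ exactly if the two fields have equal numbers. The additional test of case 3 succeeds for all $m'$ exactly if the two cells have equal addresses. Hence $\Delta^*\setminus\mathit{Err}$ is the set of encodings of accepting computations.

If the existential player can force acceptance, the encodings of all computations that follow one winning plan form a strategy. Conversely, a strategy $V$ lets that player keep the encoding in $\overline V$ until the machine halts, and the halting configuration is then accepting. ∎

**The plant.** Given $K$, we construct a plant $G$ in which all events are controllable. Its events are

- the observable high-level events $\Delta\cup\{\mathsf{reset},\mathsf{end},d\}$,
- the unobservable high-level events $a_{ij}$ for $i,j\in\{0,1\}$, and
- the local events $b_0$, $b_1$, and $\mathsf{commit}$.

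For $x=x_1\cdots x_k$, we write
$$\langle x,m\rangle=b_{m_1}x_1\cdots b_{m_k}x_k,\qquad \langle x,m,m'\rangle=a_{m_1m'_1}x_1\cdots a_{m_km'_k}x_k.$$

The only marked states are $f$, which loops on $d$, and $f'$, which has no transitions. The other states form five parts.

- The state $v$ loops on all events except $\mathsf{reset}$, $\mathsf{end}$, and $d$. It has an $\varepsilon$-transition to a state $v'$, and $\mathsf{end}$ leads from $v$ to $f$.
- For $i=0,1$, every letter of $\Gamma\times\{i\}$ leads from the state $o_i$ to both $o_0$ and $o_1$, and $\mathsf{end}$ leads from $o_i$ to $f$.
- A copy of $K$ reads the codes $\langle x,m,m'\rangle$. The event $\mathsf{end}$ leads from its accepting states to $f'$.
- The *checker* reads $\big(\bigcup_{i,j}b_ia_{ij}\Delta\big)^*\,\mathsf{commit}$ and then moves to $f'$ by $\mathsf{end}$.
- The *worker* reads $(\{b_0,b_1\}\Delta)^*\,\mathsf{commit}$ and then moves to $f$ by $\mathsf{end}$. Its initial state is $z$.

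All states of the first three parts loop on the local events. The initial states of $G$ are $v$, $o_0$, $o_1$, $z$, and the initial states of the checker and of the copy of $K$.

From $v$, $v'$, the copy of $K$, and the checker, the event $\mathsf{reset}$ leads to every initial state. From the states of the worker, it leads only to $z$. It is undefined in $o_0$ and $o_1$.

The plant is nonblocking. Let $\Lambda$ be the set of all events except $\mathsf{end}$ and $d$. The state $v$ shows that $L_m(G)=\Lambda^*\,\mathsf{end}\,d^*$, so $L$ is separable. Since $U=\emptyset$, it is also $P$-control consistent.

Let $G_0$ be $G$ without the checker and the worker. Then $H=Q(G_0)$ is a high-level model of $G$. We prove two claims. Since 3ExpTime is closed under complement, they imply the hardness of both problems.

**Claim 1.** If a strategy $V$ exists, then $G$ has no exact model.

The strategies in the instances of Lemma 17 are finite, because the machine always halts. By Theorem 7, it suffices to derive a contradiction from a low-level supervisor $S$ such that $S/G$ dominates $G$.

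Let $q$ be the initial state of $S/G$ with the plant state $z$. Every string leading from $q$ to a marked state has the form
$$y_0\,\langle x,m\rangle\,\mathsf{commit}\,\mathsf{end}\,d^j,$$
where $y_0$ is empty or ends with $\mathsf{reset}$. We show that $x\in\mathit{Err}$.

Otherwise, $K$ rejects $(x,m,m')$ for some $m'$. Omit $d^j$ and insert $a_{m_lm'_l}$ after each event $b_{m_l}$ of $\langle x,m\rangle$. The resulting string $s$ is permitted by $S$. It leads to $f'$ by reading $y_0$ in $v$ and the rest in the checker. The string $Q(s)$ is also in $L$. It contains no $\mathsf{commit}$, and its last code is rejected by $K$, so $\delta_G(Q(s))=\{f\}$. This set evades $F(f')=\{\varepsilon\}$, as the context marking only $d$ shows. This contradicts domination. Hence $x\in\mathit{Err}$.

Now let $T$ be the prefix tree of $V$, viewed as a context over $\Sigma_{hi}$. Add $\mathsf{reset}$-transitions from all nodes to the root, and $\mathsf{end}$-transitions from the nodes of $V$ to a new state, which is the only marked one. Then $G\|T$ is nonblocking:

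- The states $o_0$ and $o_1$ can complete from every node, because $V$ is a strategy.
- The worker can reset, follow a string of $V$, commit, and end.
- Every other unmarked state can reset to $o_0$.

In every string marked by $T$, the part between the last $\mathsf{reset}$, if any, and $\mathsf{end}$ belongs to $V$. Therefore $L_m(T)\cap F(q)=\emptyset$. Thus $\delta_G(\varepsilon)$ evades $F(q)$, which contradicts domination.

**Claim 2.** If no strategy exists, then $H$ is exact.

The loops on local events give $\delta_H(Q(s))\subseteq\delta_G(s)$ for $s\in L$. Every state of $H$ has the same future in $H$ as in $G$. Indeed, it can leave $G_0$ only by a reset that can also lead to $v$, whose future is all of $L_m(H)$. By Lemma 6(a), $H$ dominates $G$. By Theorem 10, it is lossless.

Let $S$ disable only $\mathsf{end}$. It does so exactly if the observation since the last $\mathsf{reset}$, or since the start, is $\langle x,m\rangle\,\mathsf{commit}$ and $K$ rejects $(x,m,m')$ for some $m'$. This supervisor is regular. It is complete, because it permits all strings without local events.

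By Theorem 12, it remains to show that $S/G$ dominates $H$. Let $q$ be a state of $S/G$ reached by $s$, let $g$ be its plant state, and put $X=\delta_H(Q(s))$. We write $F_H$ for futures in $H$. In the first three cases below, Lemma 6(a) shows that $X$ does not evade $F(q)$.

1. *The state $g$ is an unmarked state of $G_0$.* The run up to its last reset can be replaced by a run through $v$, so $g\in X$. After one loop on $b_0$, the supervisor permits every continuation without local events. Hence $F(q)\supseteq F_H(g)$.

2. *The state $g$ is $f$ or $f'$.* Then $F(q)=F_H(g)$, and we check that $g\in X$. The state $f$ is reached through $v$. If $f'$ was reached through the checker, then $S$ guarantees that $K$ accepts the last code. So in every case $f'$ is also reached through the copy of $K$.

3. *The state $g$ belongs to the checker.* Then $v'\in X$ and $F(q)\supseteq\mathsf{reset}\,L_m(H)=F_H(v')$.

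4. *The state $g$ belongs to the worker.* Then $v'\in X$ and $F(q)\supseteq\mathsf{reset}\;\mathit{Err}\;\mathsf{end}\,d^*$. Suppose that $X$ evades $F(q)$. Take $T$ from Lemma 6(c), and put
$$V=\{x\in\Delta^*\mid \mathsf{reset}\;x\;\mathsf{end}\,d^j\in L_m(T)\text{ for some }j\}.$$
Then $V\cap\mathit{Err}=\emptyset$. Every completion from $v'$ starts with $\mathsf{reset}$, so $\mathsf{reset}\in L(T)$. If $x\in\Delta^*$ and $T$ reaches a state $p$ by $\mathsf{reset}\;x$, then both $(o_0,p)$ and $(o_1,p)$ are reachable from $X\times I_T$. A completion from $(o_i,p)$ shows that $x\in V$ or $x(\gamma,i)\in\overline V$ for some $\gamma$. Applied to $x=\varepsilon$ and to all $x\in\overline V$, this shows that $V$ is a strategy, which is a contradiction.

Hence $H$ is sound, and therefore exact. ∎

### A.2 PSpace-hardness in Theorem 16

Universality is PSpace-hard for nondeterministic automata with all states marked (Kao et al., 2009). Let $A$ be such an automaton over $\Delta$. Make the events of $\Delta$ observable and high-level. Add an unobservable high-level event $a$ and a local event $b$. All events are controllable.

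The plant consists of $A$, an additional initial state $z_0$, and a state $z_1$. All states are marked.

- The state $z_0$ loops on $\Delta$ and moves to $z_1$ by $a$ and by $b$.
- The state $z_1$ loops on $\Delta\cup\{a\}$.
- Every state of $A$ loops on $a$ and moves to $z_1$ by $b$ and by $\varepsilon$.

Every state has the future $(\Delta\cup\{a\})^*$, so $Q$ is an observer. Since $U=\emptyset$, the language $L$ is $P$-control consistent.

The language $P(L)\|Q(L)$ consists of all strings with at most one $b$. If $A$ is universal, all of them belong to $L$. If $w\notin L(A)$, then $wab\notin L$. Hence the plant is directly consistent if and only if $A$ is universal. ∎
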